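# Trimmed Quantum Entropy Scoring for Fast Robust Mean Estimation Beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Hopkins and Li showed how to estimate the mean of a distribution on $\mathbb R^d$ from $n$ samples, an $\epsilon$-fraction of them adversarial, in time $\tilde O(nd)$. In the Euclidean norm, the corruptions cost them $O(\sqrt\epsilon)$ under bounded covariance and $O(\epsilon\sqrt{\log(1/\epsilon)})$ for isotropic sub-Gaussian data. We obtain both guarantees, in the same running time, in every $\ell_p$ norm with $1\le p\le2$, and more generally in every 2-concave unconditional norm whose gradient is fast to evaluate. Moments need only be bounded along unit vectors of the dual norm. The constants depend on neither the dimension nor the norm, and the sampling error is the optimal Gaussian one. Earlier algorithms for these norms solve a semidefinite program in each round of filtering. As an application, we learn a discrete distribution from untrusted batches, with near-optimal total variation error, in nearly-linear time.

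## 1 Introduction

This paper asks: *does nearly-linear time robust estimation depend on Euclidean geometry?* We consider *robust mean estimation* in general, and one instance where the Euclidean norm is the wrong one, *learning from untrusted batches*.

**Robust mean estimation.** A sample is *$\epsilon$-corrupted* if it is drawn i.i.d. and an adversary, having seen it, replaces at most an $\epsilon$-fraction of its points. The main theorem of Dong, Hopkins and Li [DHL] estimates the mean from such a sample in time $\tilde O(nd)$. Its $\ell_2$ error is $O(\sqrt\epsilon)+\tilde O(\sqrt{d/n})$ if the covariance satisfies $\Sigma\preceq I$. It is $O(\epsilon\sqrt{\log(1/\epsilon)}+\sqrt{d/n})$ for sub-Gaussian data with $\Sigma=I$.

Both hypotheses make sense in any norm: one bounds the variance, or the tails, of $\langle v,X\rangle$ for $v$ in the dual unit ball. Transferring the Euclidean theorem to $\ell_p$ by comparing norms loses a factor $d^{1/p-1/2}$. *We avoid this loss and keep the running time $\tilde O(nd)$, for a class of norms that includes every $\ell_p$ with $1\le p\le 2$.* The case $p=2$ contains both parts of the theorem of [DHL].

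**Learning from untrusted batches.** Here $n$ users each report $k$ draws from a distribution on $d$ symbols, and $\epsilon n$ of them lie. Learning the distribution in total variation is robust mean estimation in $\ell_1$. We give what is, to our knowledge, the first nearly-linear time algorithm for it with near-optimal error.

### 1.1 Why are outliers harder to find in other norms?

Filtering algorithms look for directions in which the data vary more than they should. Three difficulties arise outside $\ell_2$.

*The worst direction is not an eigenvector.* In $\ell_1$, finding it means maximizing a quadratic form over the cube. Moreover, a fast algorithm must handle many such directions at once.

*The right rescaling is unknown.* By Grothendieck's inequality, a form that is bounded on the cube has bounded spectrum after a suitable rescaling of the coordinates. The rescaling we want depends on the inliers, and the adversary can distort any rescaling computed from the data.

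*Rescaling need not give the inliers light tails.* Take batches from the uniform distribution, with $k\ll\epsilon d$. Their frequency vectors are already close to isotropic, and they are sub-Gaussian along the cube. Yet almost all the variance of coordinate $j$ comes from the few batches containing symbol $j$. Deleting a few inliers can therefore create a large negative eigenvalue in the difference between the empirical and true covariances. The Euclidean sub-Gaussian analysis relies on this never happening.

### 1.2 Trimmed quantum entropy scores

The quantum entropy (QUE) score of [DHL] is $(x-\bar\mu)^\top U(x-\bar\mu)$. Here $\bar\mu$ is a center and $U$ is a density matrix produced by matrix multiplicative weights (MMW). We replace $U$ by
$$V=\Pi D^{-1/2}UD^{-1/2}\Pi ,$$
where $D$ is a diagonal scaling and $\Pi$ is a coordinate projection. The projection *trims* the coordinates on which $U$ is too heavy.

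One evaluation of the gradient of the norm finds a $\Pi$ with two properties. First, Grothendieck's inequality applies to $V$, so inliers have small scores. Second, the trimmed coordinates carry little of the scaling $D$, so outliers cannot hide much variance there. The algorithm thus discards both samples and coordinates: samples permanently, and coordinates for one round.

### 1.3 Related work

**Euclidean estimation.** The first efficient estimators are due to [DKK+, LRV]. Cheng, Diakonikolas and Ge [CDG] reached time $\tilde O(nd)/\mathrm{poly}(\epsilon)$, and [DHL] removed the dependence on $\epsilon$. Under bounded covariance, the optimal sampling error with sub-Gaussian confidence intervals is available from [DL1, HLZ, DKP]. A nearly-linear time filter for general stable sets appears in [DKPP].

Oliveira, Rico and Thompson [ORT] recently attained the Euclidean rate of Theorem 2.1 below, without knowledge of the moments. They allow larger $\epsilon$ than we do, and an unknown multiple of the identity in the covariance. Their algorithms are polynomial-time but are not shown to be nearly-linear. For isotropic data with known moment bounds, their stability theorem can be combined with the filter of [DKPP]. Our main advance concerns other norms.

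**Other norms.** Statistical rates for general norms are studied in [LM, DL2], without efficient algorithms. The estimator of [CHK+] takes time polynomial in the inverse of the failure probability. The closest earlier work is that of Steinhardt, Charikar and Valiant [SCV]. Under bounded variance, they obtain error $O(\sqrt\epsilon)$ in the same class of norms as ours, by solving a sequence of semidefinite programs.

**Untrusted batches.** Qiao and Valiant [QV] introduced the problem and proved a lower bound of $\Omega(\epsilon/\sqrt k)$. Jain and Orlitsky [JO] reached error $O(\epsilon\sqrt{\log(1/\epsilon)/k})$ in polynomial time with the optimal number of batches; see also Chen, Li and Moitra [CLM]. Both algorithms filter with semidefinite programs.

**Techniques.** From [DHL] we take the use of MMW in epochs and the restriction of filtering to the highest scores. Randomized deletion comes from [DKK+]. Singling out the large diagonal entries of an MMW iterate goes back to the Max-Cut algorithm of Arora and Kale [AK]. Tropp [Tro] computed Grothendieck factorizations with first-order methods. Our concentration argument adapts the minimax and truncation methods of [SCV, DKP, ORT] and the Gaussian rounding of [DL1].

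### 1.4 Robust mean estimation: results and algorithm overview

**Definition 1.1.** A norm $\|\cdot\|$ on $\mathbb R^d$ is *admissible* if it is invariant under sign changes of coordinates, $\|e_j\|=1$ for all $j$, and
$$y\mapsto\|(\sqrt{y_1},\dots,\sqrt{y_d})\|^2$$
is concave on $\mathbb R_{\ge 0}^d$. A *gradient oracle* maps $x\ne0$ to some $y$ with $\|y\|_*=1$ and $\langle y,x\rangle=\|x\|$, where $\|\cdot\|_*$ is the dual norm.

These are the normalized 2-concave unconditional norms. Examples with linear-time oracles are $\ell_p$ and the mixed norms $\ell_p(\ell_{p'})$, for $p,p'\in[1,2]$. For a random vector $X$ with mean $\mu$ and covariance $\Sigma$, put
$$w=\big\|(\sqrt{\Sigma_{11}},\dots,\sqrt{\Sigma_{dd}})\big\|.$$

**Theorem 1.2.** *Fix an admissible norm with an $\tilde O(d)$-time gradient oracle. Let $\epsilon\le1/40$, and let $n$ exceed a universal constant. From $n$ $\epsilon$-corrupted samples of $X$, one can compute in time $\tilde O(nd)$ an estimate $\hat\mu$ that satisfies the following with probability at least $0.99$.*

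1. *If $\operatorname{Var}\langle v,X\rangle\le1$ whenever $\|v\|_*\le1$, then $\|\hat\mu-\mu\|=O(\sqrt\epsilon+w/\sqrt n)$.*
2. *If these marginals are sub-Gaussian with variance proxy $1$, and $\Sigma$ is given and can be applied to a vector in time $\tilde O(nd)$, then $\|\hat\mu-\mu\|=O(\epsilon\sqrt{\log(1/\epsilon)}+w/\sqrt n)$.*

*In both cases $w=O(\sqrt d)$. All implied constants are universal.*

The algorithm runs for $O(\log nd)$ epochs. Each epoch halves a bound on the variance that the surviving outliers contribute along dual unit vectors. It computes a scaling $D$ for the current data (Section 3), then filters for $O(\log d)$ rounds using trimmed scores (Section 4).

Deletions may create the negative eigenvalues described in Section 1.1. We therefore compute another scaling after each round, and also trim the coordinates where it greatly exceeds $D$. This keeps the MMW gains bounded.

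### 1.5 Untrusted batches: results

**Theorem 1.3.** *Let $\pi$ be a distribution on $[d]$, let $\epsilon\le1/40$, and let $n$ exceed a universal constant. Suppose we are given an $\epsilon$-corrupted set of $n$ batches, each of $k$ independent draws from $\pi$. In time $\tilde O(nk+d)$ we can compute a distribution $\hat\pi$ such that, with probability at least $0.99$,*
$$\|\hat\pi-\pi\|_1=O\Big(\epsilon\sqrt{\frac{\log(1/\epsilon)}k}+\frac{\sum_j\sqrt{\pi_j}}{\sqrt{nk}}\Big).$$

Since $\sum_j\sqrt{\pi_j}\le\sqrt d$, this includes the error guarantee of [JO].

## 2 Robust mean estimation: results and preliminaries

Fix an admissible norm. Both it and its dual are monotone in the absolute values of the coordinates, and both lie between $\ell_\infty$ and $\ell_1$. For symmetric $A$ and positive semidefinite $D$, write
$$\|A\|_{\rm w}=\sup_{\|v\|_*\le1}|v^\top Av|,\qquad \|v\|_D=\sqrt{v^\top Dv}.$$
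The spectral norm is $\|A\|_{\rm op}$. We count operations on real numbers, including real powers and random draws, at unit cost. The notation $\tilde O$ hides factors polylogarithmic in the input size.

### 2.1 Our results

For $q\ge2$ let
$$\nu_q=\sup_{\|v\|_*\le1}\big(\mathbb E|\langle v,X-\mu\rangle|^q\big)^{1/q},\qquad \sigma=\nu_2<\infty .$$

**Theorem 2.1.** *There are a universal constant $C$ and an algorithm with the following guarantee. Let $\epsilon\le1/40$, $\delta\le1/2$ and $n\ge C\log(1/\delta)$. The algorithm receives $\epsilon$, $\delta$, a symmetric matrix $\Sigma_0$, and $n$ $\epsilon$-corrupted samples of $X$. With probability at least $1-\delta$ its output satisfies*
$$\|\hat\mu-\mu\|\le C\left(\frac w{\sqrt n}+\sigma\sqrt{\frac{\log(1/\delta)}n}+\inf_{q\ge2}\nu_q\epsilon^{1-1/q}+\sqrt{\|\Sigma-\Sigma_0\|_{\rm w}\Big(\epsilon+\frac{\log(1/\delta)}n\Big)}\right).$$
*If an oracle call takes time $\tilde O(d)$ and a matrix–vector product with $\Sigma_0$ takes time $\tilde O(nd)$, the running time is $\tilde O(nd\log(1/\delta))$.*

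The algorithm is not told $w$, $\sigma$ or any $\nu_q$. When nothing is known about the covariance, one takes $\Sigma_0=0$.

For $g\sim N(0,\Sigma)$ we have
$$\sigma\le w\le\sqrt{\pi/2}\;\mathbb E\|g\|\le\sigma\sqrt{\pi d/2}.\tag{1}$$
The first inequality is the triangle inequality in $L_2$. The second is Jensen's inequality applied to $(|g_j|)_j$. The third follows from $\|\Sigma^{1/2}z\|\le\sigma\|z\|_2$.

By (1) and [DL2, Theorem 3], the first two terms in Theorem 2.1 are necessary even for uncorrupted Gaussian data. The term $\nu_q\epsilon^{1-1/q}$ is necessary under a $q$-th moment bound already in one dimension. We have not optimized the constants, which are large. We do not treat $\ell_p$ for $p>2$.

### 2.2 Diagonal scalings

Let $\mathcal D$ be the set of positive definite diagonal matrices $D=\operatorname{diag}(D_j)$ such that $\|v\|_D\le\|v\|_*$ for all $v$. This set is convex and contains $I/d$. By Cauchy–Schwarz, $\|Ds\|\le\|s\|_D$ for all $D\in\mathcal D$ and $s\in\mathbb R^d$.

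**Lemma 2.2.** *Let $x$ have positive entries, and let $y$ be the oracle's answer at $x$. Then $y$ has positive entries, the matrix*
$$D[x]:=\operatorname{diag}\Big(\frac{x_j}{\|x\|\,y_j}\Big)$$
*lies in $\mathcal D$, and $x^\top D[x]^{-1}x=\|x\|^2$.*

*Proof.* The concave function in Definition 1.1 has a supergradient $a$ at $(x_j^2)_j$. The function is homogeneous of degree one, so $\|z\|^2\le\sum_ja_jz_j^2$ for all $z$, with equality at $x$. Taking $z=e_j$ gives $a_j\ge1$.

Now $\langle y,z\rangle\le(\sum_ja_jz_j^2)^{1/2}$ for all $z$, with equality at $x$. Differentiating there gives $y_j=a_jx_j/\|x\|$. Hence $D[x]=\operatorname{diag}(1/a_j)$. Dualizing $\|z\|^2\le\sum_ja_jz_j^2$ shows that $D[x]\in\mathcal D$. ∎

For $V\succeq0$ define $\operatorname{size}(V)=\|(\sqrt{V_{jj}})_j\|_*^2$. Replacing $V$ by $\Pi V\Pi$, for a coordinate projection $\Pi$, cannot increase its size.

**Lemma 2.3.** *For symmetric $A$ and $V\succeq0$, we have $|\langle A,V\rangle|\le4\operatorname{size}(V)\|A\|_{\rm w}$.*

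*Proof.* Grothendieck's inequality, with constant less than $2$ [Kri], states that
$$\Big|\sum_{j,l}A'_{jl}\langle f_j,f'_l\rangle\Big|\le2\max_{u,u'\in[-1,1]^d}u^\top A'u'$$
for every real matrix $A'$ and all vectors $f_j,f_l'$ of Euclidean length at most one.

Put $s_j=\sqrt{V_{jj}}$ and write $V_{jl}=s_js_l\langle f_j,f_l\rangle$ with such vectors. We get $|\langle A,V\rangle|\le2u^\top Au'$ for some $u,u'$ with $|u_j|,|u'_j|\le s_j$. The vectors $v_\pm=(u\pm u')/2$ have dual norm at most $\|s\|_*$, and $u^\top Au'=v_+^\top Av_+-v_-^\top Av_-$. ∎

### 2.3 Trimming

We access a density matrix $U$, meaning a positive definite matrix of trace one, through *sketches*. A sketch is a matrix $Z$ with $d$ rows and few columns. It is *accurate on* a vector $u$ if
$$u^\top Uu\le\|Z^\top u\|_2^2\le2u^\top Uu .$$
Section 5 constructs sketches.

Given $D\in\mathcal D$ and $K\ge1$, the procedure $\mathrm{Trim}(U,D,K)$ draws a sketch $Z$ of $U$ and sets
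$$s_j=\frac{\|Z^\top e_j\|_2}{\sqrt{2D_j}},\qquad D'=D[Ds].$$
It returns $D'$ and the projection $\Pi$ onto the coordinates with $D'_j\le KD_j$.

**Lemma 2.4.** *If $Z$ is accurate on $e_1,\dots,e_d$, then $D'\in\mathcal D$,*
$$(I-\Pi)D\preceq D'/K,\qquad\text{and}\qquad\operatorname{size}(\Pi D^{-1/2}UD^{-1/2}\Pi)\le2K^2 .$$

*Proof.* The first two claims follow from Lemma 2.2 and the choice of $\Pi$. Accuracy gives $\|s\|_D^2\le\operatorname{tr}U=1$, so $\|Ds\|\le1$. Let $y$ be the oracle's answer at $Ds$. On a retained coordinate,
$$s_j=\|Ds\|\,y_jD'_j/D_j\le Ky_j .$$
Hence $U_{jj}/D_j\le2s_j^2\le2K^2y_j^2$ on these coordinates, and $\|y\|_*=1$ gives the last claim. ∎

### 2.4 Matrix multiplicative weights

*MMW with step $\alpha\in(0,1]$ and width $W$* runs for $T=\lceil\alpha^{-2}\log(2d)\rceil$ rounds. In round $t$ it plays
$$U_t=\frac{e^{H_t}}{\operatorname{tr}e^{H_t}},\qquad H_t=\frac\alpha W\sum_{s<t}F_s .$$
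It then receives a symmetric gain matrix $F_t$, which may depend on $U_t$. If $\|F_t\|_{\rm op}\le W$ for all $t$, the standard regret bound (see [AK]) gives
$$\lambda_{\max}\Big(\frac1T\sum_{t=1}^TF_t\Big)\le\max_t\langle F_t,U_t\rangle+2\alpha W.\tag{2}$$
Indeed, $\log\operatorname{tr}e^{H_t}$ starts at $\log d$. By the Golden–Thompson inequality and $e^x\le1+x+x^2$ on $[-1,1]$, it grows by at most $\frac\alpha W\langle F_t,U_t\rangle+\alpha^2$ in round $t$.

## 3 An MMW algorithm for diagonal scaling

This section converts a bound on $\|Q\|_{\rm w}$ into a spectral bound. The matrix $Q$ may be indefinite, and we access it only through matrix–vector products. Let $C_1=2^{28}$.

> **Algorithm 1: Scale$(Q,\lambda)$**
>
> 1. Set $D=I/d$ and $\Lambda=d^2\lambda$.
> 2. While $\Lambda>C_1\lambda$:
>    - For each sign $\pm$, run MMW with step $1/32$ and width $\Lambda$. In round $t$, compute $(D'_t,\Pi_t)=\mathrm{Trim}(U_t,D,2^{10})$ and use the gain $\pm\Pi_tD^{-1/2}QD^{-1/2}\Pi_t$. Let $\bar D_\pm$ be the average of the $D_t'$ in this run.
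>    - Replace $D$ by $(2D+\bar D_++\bar D_-)/4$, and halve $\Lambda$.
> 3. Return $D$.

**Theorem 3.1.** *Let $Q$ be symmetric with $\|Q\|_{\rm w}\le\lambda$, where $\lambda>0$. If every sketch is accurate on the coordinate vectors, then Scale returns $D\in\mathcal D$ with $\pm Q\preceq C_1\lambda D$. It performs $O(\log^2(2d))$ rounds of MMW.*

*Proof.* We show that $D\in\mathcal D$ and $\pm Q\preceq\Lambda D$ hold throughout. They hold initially because $\|v\|_*^2\le d\|v\|_2^2$.

Assume they hold at the start of a pass through the loop, and consider the sign $+$. The gains have spectral norm at most $\Lambda$. Lemmas 2.3 and 2.4 give $\langle F_t,U_t\rangle\le2^{23}\lambda\le\Lambda/32$. Testing (2) on $D^{1/2}v$, we get for every $v$
$$\frac1T\sum_t(\Pi_tv)^\top Q(\Pi_tv)\le\frac{3\Lambda}{32}\|v\|_D^2 .$$
Lemma 2.4 also gives $\|v-\Pi_tv\|_D\le\|v\|_{D_t'}/32$. Therefore
$$\begin{aligned}v^\top Qv-(\Pi_tv)^\top Q(\Pi_tv)&=(v-\Pi_tv)^\top Q(v+\Pi_tv)\\&\le2\Lambda\|v-\Pi_tv\|_D\|v\|_D\\&\le\frac\Lambda{32}\big(\|v\|_D^2+\|v\|_{D'_t}^2\big).\end{aligned}$$
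Averaging over $t$ yields $Q\preceq\frac\Lambda8(D+\bar D_+)$. In the same way, $-Q\preceq\frac\Lambda8(D+\bar D_-)$. Both right-hand sides are at most $\Lambda/2$ times the new scaling, which lies in $\mathcal D$ by convexity. The loop is executed at most $\lceil2\log_2d\rceil$ times. ∎

## 4 An MMW algorithm for robust mean estimation

### 4.1 The good set

Let $x_1,\dots,x_n$ be the observed points. Fix an integer $1\le m\le n/10$ and put $\eta=m/n$. For $J\subseteq[n]$, let $\mu(J)$ be the average of the points indexed by $J$, and let
$$M(J)=\frac1n\sum_{i\in J}(x_i-\mu)(x_i-\mu)^\top .$$

**Definition 4.1.** The points are *$(m,\beta)$-good* for $(\mu,\Sigma_0)$ if there is a partition $[n]=G\cup B$ with $|B|\le m$ such that every $J\subseteq G$ with $|J|\ge n-4m$ satisfies
$$\Big\|\frac1n\sum_{i\in J}(x_i-\mu)\Big\|\le\sqrt{\eta\beta},\qquad\|M(J)-\Sigma_0\|_{\rm w}\le\beta .$$

This is the usual stability condition, imposed only on the dual unit ball. Appendix A proves that corrupted samples satisfy it.

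**Lemma 4.2.** *There is a universal constant $C_0\ge1$ with the following property. Let $\ell=\log(4/\delta)$, let $q\ge2$ with $\nu_q<\infty$, and suppose $m\ge\max(2\epsilon n,C_0\ell)$. Put*
$$\gamma=C_0\big(w/\sqrt n+\sigma\sqrt{\ell/n}+\nu_q\eta^{1-1/q}\big).$$
*With probability at least $1-\delta/2$ over the clean sample, the following holds for every $\epsilon$-corruption and every symmetric $\Sigma_0$. The observed points are $(m,\beta)$-good for $(\mu,\Sigma_0)$, with $\beta=36\gamma^2/\eta+\|\Sigma-\Sigma_0\|_{\rm w}$.*

### 4.2 Geometric lemmata

Assume that the points are $(m,\beta)$-good. For $S\subseteq[n]$ define
$$Q(S)=\frac1n\sum_{i\in S}(x_i-\mu(S))(x_i-\mu(S))^\top-\Sigma_0,\qquad N(S)=M(S\cap B).$$
The algorithm can multiply by $Q(S)$. It cannot see $N(S)$, which is positive semidefinite and decreases when $S$ shrinks.

**Lemma 4.3.** *If $J\subseteq G$ and $|J|\le m$, then $\|M(J)\|_{\rm w}\le2\beta$.*

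*Proof.* Write $M(J)=M(G)-M(G\setminus J)$ and apply goodness twice. ∎

**Lemma 4.4.** *If $|S|\ge n-3m$, then*
$$\|\mu(S)-\mu\|\le2\sqrt{\eta\beta}+2\sqrt{\eta\|N(S)\|_{\rm w}}.\tag{3}$$
*Moreover, there are symmetric matrices $E^\pm(S)$ with $\|E^\pm(S)\|_{\rm w}\le2\beta$ and*
$$\tfrac12N(S)+E^-(S)\preceq Q(S)\preceq N(S)+E^+(S).\tag{4}$$

*Proof.* Let $g$ and $b$ be the sums of $(x_i-\mu)/n$ over $S\cap G$ and $S\cap B$. Goodness gives $\|g\|^2\le\eta\beta$, and Cauchy–Schwarz gives $bb^\top\preceq\eta N(S)$. Since $\mu(S)-\mu=\frac n{|S|}(g+b)$ and $n/|S|\le10/7$, we obtain (3).

Let $E^+=M(S\cap G)-\Sigma_0$. Then
$$Q(S)=N(S)+E^+-\frac n{|S|}(g+b)(g+b)^\top .$$
The subtracted matrix lies between $0$ and $3gg^\top+\frac12N(S)$. So (4) holds with $E^-=E^+-3gg^\top$. ∎

### 4.3 Algorithm description

Set $K=800C_1$ and $C_2=4\cdot10^6K^2$.

> **Algorithm 2: TrimmedQUEFilter$(x_1,\dots,x_n;\,m,\Sigma_0)$**
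>
> 1. Choose a uniformly random data point as pivot. Let $S$ index the $n-m$ points nearest to it in $\ell_1$, and let $r$ be the largest of their distances to it. If $r=0$, return $\mu(S)$.
> 2. For each epoch $h=0,1,\dots,\lceil\log_2(8nd^2)\rceil$, set
> $$\lambda=2^{-h}r^2,\quad\theta=\lambda/100,\quad\Lambda=2C_1\lambda,\quad D=\mathrm{Scale}(Q(S),2\lambda).$$
> Run MMW with step $2/K^4$ and width $K^3\Lambda$. Round $t$ is as follows.
>    - (a) Compute $(D_t',\Pi_t)=\mathrm{Trim}(U_t,D,K)$.
>    - (b) Draw a fresh sketch $Z$ of $U_t$, and put $y_i=Z^\top D^{-1/2}\Pi_tx_i$ for $i\in[n]$. Let $c$ be the coordinatewise median of $y_1,\dots,y_n$. The scores are $\tau_i=\|y_i-c\|_2^2$.
>    - (c) Let $S_{\rm top}$ be the $m$ indices in $S$ with the highest scores. While $\frac1n\sum_{i\in S\cap S_{\rm top}}\tau_i>\theta$, delete from $S$ one index of $S\cap S_{\rm top}$, chosen with probability proportional to its score.
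>    - (d) Compute $D''_t=\mathrm{Scale}(Q(S),2\lambda)$. Let $\Pi_t'$ project onto the coordinates retained by $\Pi_t$ that also satisfy $(D''_t)_j\le K^3D_j$.
>    - (e) Use the gain $F_t=\Pi'_tD^{-1/2}Q(S)D^{-1/2}\Pi'_t$.
> 3. Return $\mu(S)$.
>
> If $|S|$ ever reaches $n-3m$, or a step is undefined, halt at once and return $\mu(S)$.

The algorithm does not know $\beta$, so its last epochs may use values of $\lambda$ that are too small. The halting rule makes these epochs harmless.

### 4.4 Correctness of TrimmedQUEFilter

Let $\mathrm{nnz}$ be the number of nonzero entries in the data.

**Theorem 4.5.** *Algorithm 2 returns an average of input points. It uses $\tilde O(1)$ oracle calls and products with $\Sigma_0$, and $\tilde O(\mathrm{nnz}+n+d)$ further time. If the points are $(m,\beta)$-good for $(\mu,\Sigma_0)$, its error is $O(\sqrt{\eta\beta})$ with probability at least $0.85$.*

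A sketch drawn by Trim *succeeds* if it is accurate on the coordinate vectors. A sketch in step (b) succeeds if it is accurate on the $n$ vectors $D^{-1/2}\Pi_t(x_i-\mu)$. The following lemma describes one epoch.

**Lemma 4.6.** *Suppose an epoch starts with $\|N(S)\|_{\rm w}\le\lambda$ and $\lambda\ge C_2\beta$. As long as its sketches succeed:*

1. *every call to Scale satisfies the hypothesis of Theorem 3.1, and all gains obey their width bounds;*
2. *conditioned on the past, each deletion hits $G$ with probability at most $1/100$;*
3. *if the epoch is completed, it ends with $\|N(S)\|_{\rm w}\le\lambda/2$.*

*Proof of Theorem 4.5 given Lemma 4.6.* The running time is bounded in Section 5.

With probability at least $0.9$ the pivot lies in $G$; assume it does. By Lemma 4.3, $\|x_i-\mu\|^2\le2n\beta$ for $i\in G$. Since $\|\cdot\|_1\le d\|\cdot\|$, it follows that $r^2\le8nd^2\beta$.

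After step 1, any two points of $S$ are within distance $2r$. Goodness gives $\|\mu(S\cap G)-\mu\|\le\sqrt\beta/2$. Hence
$$\|N(S)\|_{\rm w}\le\eta(2r+\sqrt\beta/2)^2\le\max(r^2,\beta).$$
If $r=0$, we are done by (3).

Otherwise call an epoch *early* if $\lambda\ge C_2\beta$. The last epoch is not early. By induction, Lemma 4.6 applies to each early epoch until a sketch fails or the algorithm halts. Section 5 shows that a sketch fails during these epochs with probability at most $0.01$.

Consider the deletions made in early epochs before any sketch fails. By part 2 of the lemma, the expected number that hit $G$ is at most $1/99$ of the expected number that hit $B$. It is therefore at most $m/99$. Reaching $|S|=n-3m$ takes $2m$ deletions, at least $m$ of which hit $G$. By Markov's inequality this has probability at most $1/99$.

Thus, with probability at least $0.85$, all early epochs are completed, and at that point $\|N(S)\|_{\rm w}\le C_2\beta$. Later deletions preserve this bound and keep $|S|\ge n-3m$. Now apply (3). ∎

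*Proof of Lemma 4.6.* Let $S_0$ be the set at the start of the epoch and $S_t$ the set after round $t$. Put
$$V_t=\Pi_tD^{-1/2}U_tD^{-1/2}\Pi_t,\qquad\xi=32K^2\beta .$$
Our constants give $\xi\le\theta/1000$ and $4\Lambda/K=\theta$. Lemma 2.4 gives $\operatorname{size}(V_t)\le2K^2$. By Lemma 2.3,
$$|\langle A,V\rangle|\le\xi/2\quad\text{whenever }\|A\|_{\rm w}\le2\beta\text{ and }\operatorname{size}(V)\le2K^2.\tag{5}$$

*Step 1: the scalings.* By (4), $\|Q(S_t)\|_{\rm w}\le\lambda+2\beta\le2\lambda$ for all $t\ge0$. So Theorem 3.1 applies, and
$$\pm Q(S_0)\preceq\Lambda D,\qquad\pm Q(S_t)\preceq\Lambda D_t''.$$
The second bound and the choice of $\Pi'_t$ give $\|F_t\|_{\rm op}\le K^3\Lambda$. This proves part 1. The first bound and (4) give
$$N(S_t)\preceq N(S_0)\preceq2\Lambda D-2E^-(S_0).\tag{6}$$

*Step 2: the center.* Fix a round, and let $y_*=Z^\top D^{-1/2}\Pi_t\mu$. For $J\subseteq G$ with $|J|\le m$, accuracy of the sketch, Lemma 4.3 and (5) give
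$$\frac1n\sum_{i\in J}\|y_i-y_*\|_2^2\le2\langle M(J),V_t\rangle\le\xi.\tag{7}$$
Remove from $G$ the $m$ indices with the largest $\|y_i-y_*\|_2$, and call the remainder $G'$. Then $|G'|\ge0.8n$. By (7), every $i\in G'$ has $\|y_i-y_*\|_2^2\le\xi/\eta$.

In each coordinate, at least $n/2$ of the $y_i$ are at least as far from $y_*$ as the median is. At least $0.3n$ of them belong to $G'$. Summing over coordinates gives $0.3n\|c-y_*\|_2^2\le n\xi/\eta$, so
$$\eta\|c-y_*\|_2^2\le4\xi.\tag{8}$$

*Step 3: the deletions.* By (7) and (8),
$$\frac1n\sum_{i\in S_{\rm top}\cap G}\tau_i\le10\xi\le\theta/100 .$$
A deletion happens only when the normalized total score of the candidates exceeds $\theta$. This proves part 2.

At most $m-|S_{\rm top}\cap B|=|S_{\rm top}\cap G|$ indices of $S_{t-1}\cap B$ lie outside $S_{\rm top}$. None of them outscores a member of $S_{\rm top}$, so their normalized total score is at most $10\xi$. Hence $\frac1n\sum_{i\in S_t\cap B}\tau_i\le\theta+10\xi$. Using accuracy and (8) again,
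$$\langle N(S_t),V_t\rangle\le\frac1n\sum_{i\in S_t\cap B}\|y_i-y_*\|_2^2\le2(\theta+10\xi)+8\xi\le3\theta.\tag{9}$$

*Step 4: the gains.* Let $V'=\Pi'_tV_t\Pi'_t$ and $V''=(I-\Pi'_t)V_t(I-\Pi'_t)$. Both have size at most $2K^2$, and $V'\preceq2V_t+2V''$.

The matrix $V''$ is supported on coordinates with $D_j<(D_t'')_j/K^3$. Since $D''_t\in\mathcal D$,
$$\langle D,V''\rangle\le\operatorname{size}(V_t)/K^3\le2/K .$$
Now (6) and (5) give $\langle N(S_t),V''\rangle\le4\Lambda/K+\xi=\theta+\xi$. Combining this with (4), (5) and (9),
$$\langle F_t,U_t\rangle=\langle Q(S_t),V'\rangle\le2\cdot3\theta+2(\theta+\xi)+\xi/2\le9\theta .$$

*Step 5: progress.* In this run of MMW, $2\alpha W=4\Lambda/K=\theta$. So (2) gives $\lambda_{\max}(\frac1T\sum_tF_t)\le10\theta$.

Fix $v$ with $\|v\|_*\le1$. Since $\|D^{1/2}v\|_2\le1$, there is a round $t$ in which $u=\Pi'_tv$ satisfies $u^\top Q(S_t)u\le10\theta$. As $\|u\|_*\le1$, inequality (4) gives
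$$u^\top N(S_t)u\le20\theta+4\beta\le21\theta .$$
The remainder $u'=v-u$ also has dual norm at most one, and
$$\|u'\|_D^2\le\|v\|_{D_t'}^2/K+\|v\|_{D_t''}^2/K^3\le2/K .$$
By (6), $u'^\top N(S_t)u'\le\theta+4\beta\le2\theta$. We conclude that
$$v^\top N(S_T)v\le v^\top N(S_t)v\le2\cdot21\theta+2\cdot2\theta<\lambda/2 .$$
This proves part 3. ∎

## 5 Fast approximate scores

We sketch the matrix exponential in the standard way, as in [AK, DHL].

**Lemma 5.1.** *Let $H$ be symmetric with $\|H\|_{\rm op}\le\rho$, where $\rho\ge1$ is given, and let $U=e^H/\operatorname{tr}e^H$. Using $O(\kappa\rho)$ products with $H$ and $O(\kappa\rho d)$ further time, one can draw a sketch of $U$ with $\kappa$ columns. It is accurate on any fixed vector with probability at least $1-4e^{-\Omega(\kappa)}$.*

*Proof.* A Taylor polynomial $P$ of degree $O(\rho)$ approximates $e^x$ on $[-\rho/2,\rho/2]$ with relative error $0.01$. So $Y=P(H/2)$ satisfies $0.98e^H\preceq Y^2\preceq1.03e^H$.

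Let $\Xi$ be a $d\times\kappa$ standard Gaussian matrix. By Bernstein's inequality for weighted sums of squared Gaussians, each of
$$\|\Xi^\top Yu\|_2^2=(1\pm0.1)\kappa\|Yu\|_2^2,\qquad\|Y\Xi\|_F^2=(1\pm0.1)\kappa\operatorname{tr}Y^2$$
fails with probability at most $2e^{-\Omega(\kappa)}$. When both hold, $Z=2^{1/4}Y\Xi/\|Y\Xi\|_F$ is accurate on $u$. ∎

We can now supply the two claims deferred from the proof of Theorem 4.5.

*Failure probability.* In each run of MMW we take $\rho=T=O(\log 2d)$. This is valid while the preceding gains obey the width bound. Including the calls to Scale, Algorithm 2 draws $O(\log^4nd)$ sketches. Each must be accurate on at most $n+d$ vectors, all determined before it is drawn. Take $\kappa$ to be a large constant multiple of $\log nd$. By a union bound and part 1 of Lemma 4.6, a first failure occurs in an early epoch with probability at most $0.01$.

*Running time.* A product with $Q(S)$ takes one product with $\Sigma_0$ and $O(\mathrm{nnz}+n+d)$ time, since centering is a rank-one correction. We store each gain implicitly, as an index set and two diagonal matrices. A product with $H_t$ then takes $O(\log 2d)$ products with matrices $Q(S)$.

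The vectors $y_i$, their median and the scores take $\tilde O(\mathrm{nnz}+n+d)$ time per round. Each deletion takes $O(\log n)$ time, using a tree of partial sums. In step 1, once the pivot's $\ell_1$ norm is known, its distance to $x_i$ is computed by visiting only the support of $x_i$. All other loops have predetermined polylogarithmic length, so the time bound holds in every epoch.

## 6 Putting it all together

To reduce the failure probability in Theorem 4.5 to $\delta'$, run Algorithm 2 independently $O(\log(1/\delta'))$ times. Return the output that is the center of the smallest ball containing a strict majority of the outputs. By Hoeffding's inequality, with probability at least $1-\delta'$ a strict majority meet the error bound. The selected output then meets three times that bound. The selection takes $O(\log^2(1/\delta'))$ norm evaluations.

### 6.1 Proofs of Theorems 2.1 and 1.2

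Let $\ell=\log(4/\delta)$ and $m=\lceil\max(2\epsilon n,C_0\ell)\rceil$. If $C$ is large enough, then $m\le n/10$. Run the amplified algorithm with $\delta'=\delta/2$. By Lemma 4.2 and Theorem 4.5, with probability at least $1-\delta$ the error is
$$O\Big(\gamma+\sqrt{\eta\|\Sigma-\Sigma_0\|_{\rm w}}\Big).\tag{10}$$

The exponent $q$ appears only in the analysis. If $2\epsilon n\ge C_0\ell$, then $\eta\le4\epsilon$, and we choose $q$ to attain the infimum in Theorem 2.1 within a factor of two. Otherwise $\eta=O(\ell/n)$, and we choose $q=2$. In both cases (10) gives the stated bound. Since $\log(1/\delta)\le n$, the total time is $\tilde O(nd\log(1/\delta))$. This proves Theorem 2.1.

For Theorem 1.2, take $\delta=0.01$ and use (1). Part 1 follows with $\Sigma_0=0$ and $q=2$. Part 2 follows with $\Sigma_0=\Sigma$ and $q=\log(1/\epsilon)$, because $\nu_q=O(\sqrt q)$. ∎

### 6.2 Proof of Theorem 1.3

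Represent each batch by its frequency vector, which has at most $k$ nonzero entries, and use the $\ell_1$ norm. A clean vector has mean $\pi$ and covariance
$$\Sigma(\pi)=\big(\operatorname{diag}(\pi)-\pi\pi^\top\big)/k .$$
Thus $w\le\sum_j\sqrt{\pi_j/k}$, and Hoeffding's inequality gives $\nu_q=O(\sqrt{q/k})$.

As in [JO, CLM], we estimate the covariance from an estimate of the mean. For probability vectors $\pi,\pi'$ we have
$$\|\Sigma(\pi)-\Sigma(\pi')\|_{\rm w}\le3\|\pi-\pi'\|_1/k,$$
and a product with $\Sigma(\pi')$ takes $O(d)$ time.

Choose $m$ and $q$ as in Section 6.1 with $\delta=0.01$, and let $\pi^{(0)}$ be uniform. For $0\le j<L=\lceil\log_2nk\rceil$, obtain $\pi^{(j+1)}$ from the amplified algorithm with $\Sigma_0=\Sigma(\pi^{(j)})$ and $\delta'=1/(200L)$. Each output is an average of input points, hence a probability vector. Lemma 4.2 holds for all $\Sigma_0$ simultaneously, so we may reuse the data. With probability at least $0.99$, bound (10) holds in every call.

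Let $\Gamma$ be the expression inside $O(\cdot)$ in Theorem 1.3, and let $\Delta_j=\|\pi^{(j)}-\pi\|_1$. Since $\eta=O(\epsilon+1/n)$ and $\Gamma\ge1/\sqrt{nk}$, we have $\eta/k=O(\Gamma)$. By (10) and the inequality of arithmetic and geometric means,
$$\Delta_{j+1}\le O\Big(\Gamma+\sqrt{\eta\Delta_j/k}\Big)\le\Delta_j/2+O(\Gamma).$$
Hence $\Delta_L\le2/(nk)+O(\Gamma)=O(\Gamma)$. The total time is $\tilde O(nk+d)$. ∎

## References

- [AK] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.
- [Bou] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- [CDG] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. *SODA*, 2019.
- [CHK+] Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra, N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. *STOC*, 2020.
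- [CLM] S. Chen, J. Li, A. Moitra. Learning structured distributions from untrusted batches: faster and simpler. *NeurIPS*, 2020.
- [DHL] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- [DKK+] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability, *FOCS*, 2016; and Being robust (in high dimensions) can be practical, *ICML*, 2017.
- [DKP] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
- [DKPP] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.
- [DL1] J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
- [DL2] J. Depersin, G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995.
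- [JO] A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.
- [Kri] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.
- [LM] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 2019.
- [LRV] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- [LT] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [ORT] R. Oliveira, Z. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966.
- [QV] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.
- [SCV] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
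- [Tro] J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.

## Appendix A. Proof of Lemma 4.2

Let $z_1,\dots,z_n$ be the clean samples minus $\mu$, and let $z$ be another copy. The case $\sigma=0$ is immediate, so assume $\sigma>0$. For a class of functions $\mathcal F$ and independent uniform signs $s_i$, put
$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_is_if(z_i)\Big| .$$
Our classes depend continuously on a parameter in a compact set, so all suprema are measurable. We use two standard facts.

- **Contraction** [LT, Theorem 4.12]. If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $\mathcal R(\varphi\circ\mathcal F)\le2L\,\mathcal R(\mathcal F)$.
- **Talagrand's inequality** [Bou], combined with symmetrization. Suppose $|f|\le b$ and $\mathbb Ef^2\le\varsigma^2$ for all $f\in\mathcal F$. Then with probability at least $1-e^{-\ell}$,
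$$\sup_f\Big|\frac1n\sum_if(z_i)-\mathbb Ef\Big|=O\big(\mathcal R(\mathcal F)+\varsigma\sqrt{\ell/n}+b\ell/n\big).$$

*Complexity bounds.* Let $\mathcal V=\operatorname{conv}\{vv^\top:\|v\|_*\le1\}$. Take a vector $x$ with $x_j>\sqrt{\Sigma_{jj}}$ for all $j$, and let $D=D[x]$. By Lemma 2.2, $\operatorname{tr}(D^{-1}\Sigma)\le\|x\|^2$. Hence the class $\mathcal L=\{\langle u,\cdot\rangle:\|u\|_D\le1\}$ has $\mathcal R(\mathcal L)\le\|x\|/\sqrt n$. It contains $\langle v,\cdot\rangle$ whenever $\|v\|_*\le1$.

For $V\in\mathcal V$ and $g\sim N(0,V)$,
$$\sqrt{z^\top Vz}=\sqrt{\pi/2}\;\mathbb E_g|\langle g,z\rangle|,\qquad\mathbb E\|g\|_D\le\sqrt{\langle D,V\rangle}\le1 .$$
By homogeneity in $g$, the class $\{z\mapsto\sqrt{z^\top Vz}:V\in\mathcal V\}$ has complexity at most $\sqrt{\pi/2}\,\mathcal R(\{|f|:f\in\mathcal L\})$. Apply contraction and let $x_j\downarrow\sqrt{\Sigma_{jj}}$. Both this class and $\{\langle v,\cdot\rangle:\|v\|_*\le1\}$ then have complexity $O(w/\sqrt n)$.

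*Truncated moments.* Let $R=\gamma/\eta$, and let $\varphi$ clip a real number to $[-R,R]$. By the definition of $\gamma$ and the assumption on $m$, each of
$$\frac w{R\sqrt n},\qquad\frac\sigma R\sqrt{\frac\ell n},\qquad\frac\ell n,\qquad\Big(\frac{\nu_q}R\Big)^q$$
is at most $\eta/C_0$.

For $V\in\mathcal V$, the function $\min(z^\top Vz,R^2)$ is a $2R$-Lipschitz function of $\sqrt{z^\top Vz}$. It is bounded by $R^2$ and has second moment at most $R^2\sigma^2$. Convexity gives $\mathbb E(z^\top Vz)^{q/2}\le\nu_q^q$, so its mean is within $R^2(\nu_q/R)^q$ of $\langle\Sigma,V\rangle$.

Similarly, for $\|v\|_*\le1$, the function $\varphi(\langle v,z\rangle)$ is bounded by $R$ and has second moment at most $\sigma^2$. Its mean has absolute value at most $R(\nu_q/R)^q$.

Take $C_0$ large. The two facts show that, with probability at least $1-2e^{-\ell}=1-\delta/2$,
$$\sup_{V\in\mathcal V}\Big|\frac1n\sum_i\min(z_i^\top Vz_i,R^2)-\langle\Sigma,V\rangle\Big|\le\frac{\eta R^2}4,\qquad\sup_{\|v\|_*\le1}\Big|\frac1n\sum_i\varphi(\langle v,z_i\rangle)\Big|\le\eta R.\tag{11}$$
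Assume (11) from now on.

*Choosing the good set.* For $a\in[0,1]^n$ and $V\in\mathcal V$, let
$$\Psi(a,V)=\frac1n\sum_i\big(a_iz_i^\top Vz_i+(1-a_i)R^2\big)-\langle\Sigma,V\rangle .$$
This function is affine in each argument, and (11) gives $\max_V\min_a\Psi\le\eta R^2/4$. By the minimax theorem, a single $a$ satisfies $\Psi(a,V)\le\eta R^2/4$ for all $V\in\mathcal V$. Taking $V=0$ gives $\sum_i(1-a_i)\le m/4$. Thus $G_0=\{i:a_i\ge1/2\}$ omits at most $m/2$ indices.

Fix $v$ with $\|v\|_*\le1$, and put $t_i=\langle v,z_i\rangle$. For each $i$,
$$a_it_i^2+(1-a_i)R^2\ge\min(t_i^2,R^2)+a_i(t_i^2-R^2)_+ .$$
Combining the bound on $\Psi(a,vv^\top)$ with (11), we obtain
$$\frac1n\sum_{i\in G_0}(t_i^2-R^2)_+\le\eta R^2.\tag{12}$$

*Verifying goodness.* Let $J\subseteq G_0$ with $|J|\ge n-4m$. Start from the truncated sums in (11). Remove the at most $4m$ terms outside $J$, and undo the truncation on $J$ using (12) and $|t-\varphi(t)|\le(t^2-R^2)_+/(2R)$. This gives
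$$\Big|\frac1n\sum_{i\in J}t_i\Big|\le\eta R+4\eta R+\frac{\eta R}2\le6\gamma,$$
$$\Big|\frac1n\sum_{i\in J}t_i^2-v^\top\Sigma v\Big|\le\frac{\eta R^2}4+4\eta R^2+\eta R^2\le\frac{6\gamma^2}\eta .$$
Finally, let $G$ consist of the indices in $G_0$ that the adversary left unchanged. Its complement has size at most $m/2+\epsilon n\le m$. The last two bounds and the triangle inequality give Definition 4.1 with $\beta=36\gamma^2/\eta+\|\Sigma-\Sigma_0\|_{\rm w}$. ∎
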